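# Dimension-free error bounds for the hybrid block splitting Newton method in and near the critical case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we analyse the hybrid nonlinear block Gauss–Seidel Newton method for the system $u=u\circ(Pv)+e$, $v=v\circ(Qu)+e$, the vector form of a Riccati equation from transport theory. We allow all nonnegative $P,Q$ for which a positive solution exists. After $k_0\ge1$ sweeps and $k$ Newton steps, the iterate lies between the minimal solution and that of the system whose constant term is reduced by the fraction $2^{-k}\sin^2\frac{\pi}{4k_0}$. For symmetrizable systems, which include every transport equation, the weighted root mean square relative error is at most $2^{-k}\sin\frac{\pi}{4k_0}$, and the errors of the double Newton steps, multiplied by $2^k$, have a universally bounded sum of cubes. No constant depends on the dimension, the coefficients or the distance from the critical case. We also obtain a randomized algorithm of nearly linear arithmetic cost.

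## 1. Introduction

Our starting point is the nonsymmetric algebraic Riccati equation (NARE) of transport theory [12],
$$XCX-AX-XD+B=0, \tag{1}$$
with $A=\operatorname{diag}(\delta_i)-eq^T$, $B=ee^T$, $C=qq^T$ and $D=\operatorname{diag}(\gamma_i)-qe^T$. Here $e$ is the vector of ones and
$$\delta_i=\frac1{c\omega_i(1+\alpha)},\qquad \gamma_i=\frac1{c\omega_i(1-\alpha)},\qquad q_i=\frac{c_i}{2\omega_i}.$$
The data satisfy $0\le\alpha<1$, $0<c\le1$, $0<\omega_n<\dots<\omega_1<1$, $c_i>0$ and $\sum c_i=1$. The critical case is $(\alpha,c)=(0,1)$.

The minimal positive solution has entries $u_iv_j/(\delta_i+\gamma_j)$. Lu [14] showed that $w=(u^T,v^T)^T$ can be computed as the minimal positive solution $w^*$ of
$$R(w):=w-w\circ Kw-e=0,\qquad K=\begin{bmatrix}0&P\\Q&0\end{bmatrix}, \tag{2}$$
where $P_{ij}=q_j/(\delta_i+\gamma_j)$ and $Q_{ij}=q_j/(\delta_j+\gamma_i)$. For this system Bai, Gao and Lu [3] introduced the nonlinear block Jacobi (NBJ) iteration
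$$z^{(j+1)}=e/(e-Kz^{(j)}),\qquad z^{(0)}=0, \tag{3}$$
and the nonlinear block Gauss–Seidel (NBGS) iteration
$$u^{(k+1)}=e/(e-Pv^{(k)}),\qquad v^{(k+1)}=e/(e-Qu^{(k+1)}). \tag{4}$$

In the critical case both iterations are sublinear [10], and Newton's method is linear. One remedy is the double Newton step, studied for Riccati equations in [8, 9]. Another is a shift [4, 11], which relies on the Riccati structure. A recent analysis of a two-step Newton method is given in [13].

The work closest to ours is that of Yu, Dong, Wen and Chen [17], who run (4) and then switch to Newton's method. Their Theorem 3 gives monotone convergence, without a rate. Their Theorem 5 shows that the error is halved when it lies in the null space of $R'(w^*)$, and that a double step is accurate when the error is close to that space. The latter statement assumes a direct sum decomposition and a growth bound on $R'(w^{(k)})^{-1}$.

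System (2) is also a quadratic vector equation in the sense of Poloni [15]. For such equations, and for monotone polynomial systems in general, global bounds for Newton's method are proved in [5, 16]. They depend on the dimension and the coefficients, and exponentially many steps may be needed to gain one bit [5]. The Kantorovich bounds [7] are free of the dimension. At the starting point $0$ and in the maximum norm, however, they require $4\|K\|_\infty\le1$, which fails for the critical equation (1) when $n\ge2$.

In this paper $P$ and $Q$ are **arbitrary nonnegative $n\times n$ matrices such that (2) has a positive solution**. We call the kernel $K$ *symmetrizable* if $\pi_iK_{ij}=\pi_jK_{ji}$ for some positive probability vector $\pi$. The transport kernel is symmetrizable, with $\pi$ proportional to $(q^T,q^T)^T$. For the unchanged iteration of [17] we prove the following.

- For every kernel, each iterate is enclosed between $w^*$ and the solution of an explicitly perturbed system (Theorem 3). The constant for the NBGS phase is optimal.
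- For symmetrizable kernels, the $\pi$-weighted root mean square relative error obeys an explicit bound that is halved by every Newton step, from the first one on (Theorem 6). The bound is attained for pure Newton iteration, and to within a factor $1.45$ in the Newton phase of the hybrid method.
- For symmetrizable kernels, the double Newton step improves on this bound by any given factor $\epsilon$ at all but $124\epsilon^{-3}$ steps (Theorem 6). No hypothesis on the null space or on the inverse Jacobians is needed.

To our knowledge, bounds of this kind, free of both the dimension and the coefficients, were not available for these classes. They also lead to a nearly linear operation count for kernels without any Cauchy or low-rank structure (Theorem 7).

The main new tool is a cubic functional that every Newton step reduces by a factor of at least $8$. Three ingredients are borrowed. The operator $F$ below and the Stieltjes representation are standard for the vector Dyson equation with a symmetric kernel [2]. Estimating a resolvent by matching moments is the idea behind Gauss quadrature bounds [6]. Monotonicity of the Newton map is [5, Lemma 4.9].

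Section 2 treats general kernels and Section 3 symmetrizable ones. Section 4 tests the sharpness of the results on examples solved in closed form.

**Notations.** Inequalities, quotients and powers of vectors are componentwise, and $\circ$ is the componentwise product. The spectral radius is $\rho(\cdot)$. For symmetrizable $K$ we write $\langle x\rangle=\sum_i\pi_ix_i$ and $\|x\|_p=\langle|x|^p\rangle^{1/p}$ for $p=2,3$.

## 2. The hybrid method for nonnegative kernels

Let $N(w)=w-R'(w)^{-1}R(w)$ be the Newton map, where
$$R'(w)=\operatorname{diag}(e-Kw)-\operatorname{diag}(w)K.$$

**Algorithm 2.1** ([17]).

1. Choose $k_0\ge0$ and put $w^{(0)}=0$.
2. Obtain $w^{(1)},\dots,w^{(k_0)}$ from (4).
3. For $k\ge k_0$ put $w^{(k+1)}=N(w^{(k)})$.

All our bounds are expressed through
$$\eta=\min\Big\{\|R(w^{(k_0)})\|_\infty,\ \sin^2\frac{\pi}{4k_0}\Big\}\quad(k_0\ge1),\qquad \eta=1\quad(k_0=0). \tag{5}$$

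For $0\le t\le1$, let $y(t)$ be the minimal nonnegative solution of $y=te+y\circ Ky$. It is the limit of the fixed-point iteration started at $0$, and so
$$w\ge0,\quad w\ge te+w\circ Kw\quad\Longrightarrow\quad w\ge y(t). \tag{6}$$
It follows that $y(t)$ increases to $y(1)=w^*$ as $t\uparrow1$, and that $w^*-y(t)\ge(1-t)e$. For $t>0$, the vector $y(t)/t$ is the minimal solution of (2) with kernel $tK$. For (1), this amounts to replacing $c$ by $tc$.

Put $W=\operatorname{diag}(w^*)$ and $F=WKW$. The *relative error* of $w$ is $d=e-w/w^*$. From $e-Kw^*=e/w^*$ we obtain
$$e-Kw=(e+Fd)/w^*,\qquad -R(w)=d-(e-d)\circ Fd. \tag{7}$$
In particular, the iterates (3) are well defined and increase to $w^*$.

We call $w$ *admissible* if $0\le w\le w^*$, $R(w)\le0$, and $w_i<w_i^*$ for each index $i$ on a cycle of the directed graph of $K$. The first lemma collects familiar monotonicity facts (cf. [5, 15]) in a form that covers reducible kernels.

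**Lemma 1.**

(i) $\rho(F)\le1$.

(ii) If $w$ is admissible, then $R'(w)$ is a nonsingular M-matrix, $N(w)$ is admissible, and $N(w)\ge w$. If $w\le\tilde w$ are both admissible, then $N(w)\le N(\tilde w)$.

(iii) The vectors $y(t)$, $0\le t<1$, and all iterates of Algorithm 2.1 are admissible.

*Proof.* (i) Let $g>0$ be the relative error of $y(t)$, $t<1$. By (7),
$$(e-g)\circ Fg=g-(1-t)e<g.$$
Hence $\rho(\operatorname{diag}(e-g)F)<1$. Now let $t\uparrow1$.

(ii) We have $R'(w)\ge W^{-1}(I-\operatorname{diag}(w\circ w^*)K)$, and $\operatorname{diag}(w\circ w^*)K$ is similar to $\operatorname{diag}(w/w^*)F$. Only indices on cycles affect the spectral radius of this matrix, so it is less than $1$. Thus the Z-matrix $R'(w)$ is a nonsingular M-matrix, and $R'(w)^{-1}\ge I$.

Write $b(x)=x\circ Kx$. Then $N(w)\ge w$, and admissibility follows from
$$R(N(w))=-b(N(w)-w),\qquad w^*-N(w)=R'(w)^{-1}b(w^*-w).$$
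For $x=N(\tilde w)$ we have
$$R'(w)(x-N(w))=b(x-w)-b(x-\tilde w)\ge0,$$
which gives the monotonicity.

(iii) The claim for $y(t)$ is immediate. For $1\le k\le k_0$, the vector $u^{(k)}$ is the first block of $z^{(2k-1)}$ and $v^{(k)}$ is the second block of $z^{(2k)}$. Therefore
$$z^{(2k-1)}\le w^{(k)}\le z^{(2k)}. \tag{8}$$
Also $R(w^{(k)})\le0$, because $v^{(k-1)}\le v^{(k)}$. Strict inequality on cycles follows inductively from
$$w^*-z^{(j+1)}=w^*\circ z^{(j+1)}\circ K(w^*-z^{(j)}).$$
Part (ii) covers the Newton phase. ∎

The next lemma needs no symmetry of $K$.

**Lemma 2.** For each $i$ there is a probability measure $\mu$ on $[0,1]$ such that
$$y_i(t)=\int\frac{t\,d\mu(\xi)}{1-t\xi},\qquad 0\le t<1. \tag{9}$$
Moreover, $z^{(j)}\ge y\big(\cos^2\frac{\pi}{2j+2}\big)$ for every $j\ge1$.

*Proof.* Form the tree whose vertices are the index sequences $(i_0,\dots,i_l)$ with $i_0=i$ and $l<j$. Join each sequence to its extension by $i_{l+1}$ with an edge of weight $\sqrt{K_{i_li_{l+1}}}$. Let $H_j$ be the symmetric weighted adjacency matrix of this tree.

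For $0<t\le1$, let $z^{(j)}(t)$ be the NBJ iterates for the kernel $tK$. Apply Gaussian elimination to $I-\sqrt t\,H_j$, beginning at the leaves. By (3), the pivot at $(i_0,\dots,i_l)$ is $1/z^{(j-l)}_{i_l}(t)>0$. So this matrix is positive definite, and the root entry of its inverse is $z_i^{(j)}(t)$.

A tree is bipartite. Hence the spectrum of $H_j$ lies in $(-1,1)$, and its odd powers have zero diagonal. If $\mu_j$ denotes the spectral measure of $H_j^2$ at the root, then
$$z_i^{(j)}(t)=\int_{[0,1)}\frac{d\mu_j(\xi)}{1-t\xi}.$$
A closed walk of length $2l$ from the root has depth at most $l$. Thus all $\mu_{j'}$ with $j'\ge j$ have the same moments up to order $j-1$. They converge weakly to a measure $\mu$ with these moments. Since $tz^{(j)}(t)\to y(t)$, we obtain (9).

Now take $t=\cos^2\frac{\pi}{2j+2}$ and put $S(\xi)=1-T_{j+1}(\sqrt{t\xi})^2$, where $T_{j+1}$ is the Chebyshev polynomial. Then $S$ is a polynomial of degree $j+1$ with $S(1)=1$, $S(1/t)=0$ and $0\le S\le1$ on $[0,1]$. Define
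$$G(\xi)=\frac{1-S(\xi)}{1-\xi}+\frac{tS(\xi)}{1-t\xi}=\frac1{1-\xi}-\frac{(1-t)S(\xi)}{(1-\xi)(1-t\xi)}.$$
The first expression shows that $G$ is a polynomial and that
$$\frac{t}{1-t\xi}\le G(\xi)\le\frac1{1-\xi},\qquad 0\le\xi<1.$$
The second shows that $\deg G\le j-1$. Consequently
$$z_i^{(j)}\ge\int G\,d\mu_j=\int G\,d\mu\ge y_i(t).\qquad∎$$

We can now give the overall convergence in quantitative form.

**Theorem 3.** Let $P,Q\ge0$ and suppose that (2) has a positive solution. Then Algorithm 2.1 is well defined, its iterates are nondecreasing, and
$$y(1-2^{-k}\eta)\le w^{(k_0+k)}\le w^*\qquad(k\ge0). \tag{10}$$

*Proof.* By Lemma 1, only the lower bound remains. For $k=0$ it follows from (6), (8) and Lemma 2. If $\eta=0$, then $w^{(k_0)}=w^*$ and we are done.

Otherwise, by the monotonicity of $N$, it suffices to prove $N(y(t))\ge y(t')$ for $0\le t<1$ and $t'=(1+t)/2$. Differentiating $R(y(t))=(t-1)e$ gives $R'(y(t))y'(t)=e$. Hence
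$$N(y(t))=y(t)+(1-t)y'(t).$$
Since $2(1-t'\xi)\ge1-t\xi$ on $[0,1]$, formula (9) yields
$$(1-t)y_i'(t)=\int\frac{(1-t)\,d\mu}{(1-t\xi)^2}\ge\int\frac{(t'-t)\,d\mu}{(1-t\xi)(1-t'\xi)}=y_i(t')-y_i(t).\qquad∎$$

## 3. Newton and double Newton steps for symmetrizable kernels

Theorem 3 measures the error through a perturbation of the equation. To bound the error itself, assume that $K$ is symmetrizable. Then $F$ is self-adjoint for the inner product $\langle x\circ x'\rangle$, and its norm is at most $1$ by Lemma 1. Thus $L=I-F$ has its spectrum in $[0,2]$.

Inside $\langle\cdot\rangle$ and in componentwise identities we omit $\circ$ and write $1$ for $e$. The spectral bound gives
$$E(x):=\langle x\,Lx\rangle\ge\tfrac12\langle(Lx)^2\rangle. \tag{11}$$
If $w$ is admissible with relative error $d$, then $0\le d\le1$, and (7) becomes
$$r:=-R(w)=d^2+(1-d)Ld\ge0. \tag{12}$$
Our functional is
$$V(d)=\big\langle d^3+\tfrac32d(1-d)Ld\big\rangle=\tfrac12\big\langle d(3r-d^2)\big\rangle. \tag{13}$$
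Its decrease rests on a scalar inequality.

**Lemma 4.** Let $0\le a\le d\le1$, $\nu=d-a$ and $h=d-2a$. Suppose that the real numbers $p,\ell$ satisfy
$$(1+h)p+\nu\ell=dh,\qquad a^2+(1-a)p\ge0.$$
Then
$$h^3+3(2-d)hp-\tfrac32h^2\ell+\tfrac34\ell^2\ge\tfrac14|h|^3.$$

*Proof.* The case $h=0$ is trivial. The case $h=-1$ forces $a=d=1$ and contradicts the first hypothesis. Otherwise write $p=hx$ and $\ell=h\lambda$, so that $(1+h)x+\nu\lambda=d$. We must show that
$$\Phi:=h+3(2-d)x-\tfrac32h\lambda+\tfrac34\lambda^2\ge\tfrac14|h|.$$

*Case $h<0$.* Put $\theta=d(2-d)$, so that $|h|\le d\le\theta\le1$. Eliminating $x$ and using $2\nu=d+h$, we get
$$\Phi=h+\frac{3\theta}{1+h}-\tfrac32\beta\lambda+\tfrac34\lambda^2,\qquad \beta=(2-d)\frac{d+h}{1+h}+h.$$
Since $0\le(d+h)/(1+h)\le d$, we have $|\beta|\le\theta$. Minimizing over $\lambda$ gives
$$\Phi\ge-\theta+3\theta-\tfrac34\theta^2\ge|h|.$$

*Case $h>0$.* Here
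$$\Phi-\tfrac14h=\tfrac34h(1-h)+3(2-d)x+\tfrac34(\lambda-h)^2, \tag{14}$$
so we may assume $x<0$. We have $\lambda-h=\zeta+\kappa|x|$, where
$$\zeta=1-h+\frac a\nu\ge0,\qquad \kappa=\frac{1+h}{\nu}\ge2.$$

If $h\le\frac12$, then
$$\nu\zeta\kappa=1-h^2+a\kappa\ge2h-h^2+2a\ge(h+a)(2-h)\ge\nu(2-d).$$
Hence $\frac34(\lambda-h)^2\ge3\zeta\kappa|x|\ge3(2-d)|x|$, and (14) is nonnegative.

If $h>\frac12$, then $a\le(1-h)/2\le\frac14$. The second hypothesis gives $|x|\le2a^2/(1-a)$, and $2-d\le\frac32(1-a)$. So $3(2-d)|x|\le9a^2$. On the other hand, $h(1-h)\ge a\ge4a^2$ and $\zeta\ge3a$. Therefore (14) is at least $(3-9+\frac{27}4)a^2\ge0$. ∎

**Lemma 5.** Let $K$ be symmetrizable and $w$ admissible. Let $d$ and $a$ be the relative errors of $w$ and $N(w)$.

(i) $8V(a)+\frac14\|d-2a\|_3^3\le V(d)$.

(ii) $\frac14\langle d^3\rangle+\frac34E(d)\le V(d)\le\frac74\langle d^3\rangle+3E(d)$, and $V(d)\le\|R(w)\|_\infty^{3/2}$.

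(iii) If $V(d)\le s^3$ with $0<s\le0.36$, then $\|d\|_2\le s$.

*Proof.* (i) Put $\nu=d-a$, $h=d-2a$, $p=La$ and $\ell=Lh$, so that $Ld=2p+\ell$. The Newton equation reads
$$N(w)\circ(e-Kw)-w\circ K(N(w)-w)=e.$$
By (7), this is $(1-d)Fa+\nu Fd=a$. Substituting $F=I-L$ gives
$$(1+h)p+\nu\ell=dh. \tag{15}$$
Self-adjointness gives $E(d)=\langle4ap+4hp+h\ell\rangle$. Using also $d^3-8a^3=h^3+6adh$, we find
$$V(d)-8V(a)=\big\langle h^3+6adh-3h(d+2a)p-\tfrac32d^2\ell-6ap+6hp+\tfrac32h\ell\big\rangle.$$
In the term $6adh$, replace $dh$ by the left side of (15). Since $4a\nu=d^2-h^2$, the result is
$$V(d)-8V(a)=\big\langle h^3+3(2-d)hp-\tfrac32h^2\ell\big\rangle+\tfrac32E(h).$$
By (11), $\frac32E(h)\ge\frac34\langle\ell^2\rangle$. Lemma 4 now applies in every component. Its hypotheses are (15) and inequality (12) for the admissible vector $N(w)$.

(ii) We have $(1-2d)Ld\ge-d^2$. In components with $d\le\frac12$ this follows from (12), and in the others from $Ld\le d$. Thus
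$$V(d)-\tfrac34E(d)=\big\langle d^3+\tfrac34d(1-2d)Ld\big\rangle\ge\tfrac14\langle d^3\rangle.$$
The first upper bound follows from (11) and $-2d^2Ld\le d^3+(Ld)^2$. The second follows from $d(3r-d^2)\le2r^{3/2}$.

(iii) Apply (11) and complete the square:
$$V(d)\ge\Big\langle d^3+\tfrac32d(s-d)Ld+\tfrac34(1-s)(Ld)^2\Big\rangle\ge\Big\langle d^3-\frac{3d^2(d-s)^2}{4(1-s)}\Big\rangle.$$
For $s\le0.36$, the inequality $3d^2/(4(1-s))\le d+s/2$ holds at $d=0$ and $d=1$. By convexity it holds on $[0,1]$. Hence
$$s^3\ge\big\langle d^3-(d-s)^2(d+s/2)\big\rangle=\tfrac32s\|d\|_2^2-\tfrac12s^3.\qquad∎$$

Let $d^{(k)}$ be the relative error of $w^{(k)}$. Let $\hat d_k$ be the relative error of the double Newton step $w-2R'(w)^{-1}R(w)$ taken from $w=w^{(k_0+k)}$. This step is a trial point and does not alter the Newton sequence.

**Theorem 6.** Let $P,Q\ge0$. Suppose that (2) has a positive solution and that $K$ is symmetrizable.

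(i) The relative error of $z^{(j)}$ has $\|\cdot\|_2$ norm at most $1/(j+1)$. If $\pi$ gives equal mass to the two blocks, then
$$\|d^{(k)}\|_2^2\le\frac12\Big(\frac1{(2k)^2}+\frac1{(2k+1)^2}\Big)\qquad(1\le k\le k_0).$$

(ii) For all $k\ge0$,
$$\|d^{(k_0+k)}\|_2\le2^{-k}\sqrt\eta. \tag{16}$$

(iii) The double Newton steps satisfy
$$\sum_{k=0}^\infty\big(2^k\|\hat d_k\|_3\big)^3\le\min\big\{4\|R(w^{(k_0)})\|_\infty^{3/2},\ 124\,\eta^{3/2}\big\}. \tag{17}$$
In particular, for each $\epsilon>0$ we have $\|\hat d_k\|_2\le\epsilon\,2^{-k}\sqrt\eta$ for all but at most $124\epsilon^{-3}$ values of $k$.

*Proof.* (i) By (7), an NBJ step sends the relative error $d$ to $d^+=Fd/(1+Fd)$. The function $\xi\mapsto\xi/(1+\sqrt\xi)^2$ has derivative $(1+\sqrt\xi)^{-3}$, so it is increasing and concave. Jensen's inequality and $\|Fd\|_2\le\|d\|_2$ give
$$\|d^+\|_2\le\frac{\|d\|_2}{1+\|d\|_2}.$$
Induction from $d=e$ proves the first claim.

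If the blocks have equal mass, normalize $\pi$ on each of them. Then $F$ maps either block into the other without increasing the norm. The same estimate therefore applies to each half of a sweep (4), which proves the second claim.

(ii) Put $s=\sqrt\eta$. We may assume $s>0$. Let $g$ be the relative error of $y(1-s^2)$. Theorem 3 gives $0\le d^{(k_0)}\le g$.

First let $k=0$. The case $s=1$ is trivial. For $s<1$ we have $g<1$, and $Lg=(s^2-g^2)/(1-g)$ by (12). Since $\xi/(1-\xi)$ is increasing,
$$0\le E(g)=\Big\langle\frac g{1-g}(s^2-g^2)\Big\rangle\le\frac s{1-s}\langle s^2-g^2\rangle.$$
This proves
$$\|e-y(1-s^2)/w^*\|_2\le s\qquad(0<s\le1). \tag{18}$$

For $k\ge1$, let $g_k$ be the relative error after $k$ Newton steps from $y(1-s^2)$. Lemma 1 gives $0\le d^{(k_0+k)}\le g_k$. Lemma 5(i) and (ii) give
$$V(g_k)\le8^{-k}V(g)\le(2^{-k}s)^3.$$
If $k_0\ge1$, then $s\le1/\sqrt2$. Hence $2^{-k}s\le0.36$, and Lemma 5(iii) applies, unless $k_0=0$ and $k=1$. In that case $w^{(1)}=e=z^{(1)}$, and part (i) applies.

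(iii) Write $d=d^{(k_0)}$. We have $\hat d_k=2d^{(k_0+k+1)}-d^{(k_0+k)}$. Multiply Lemma 5(i) at step $k$ by $8^k$ and sum over $k$. The sum telescopes and $V\ge0$, so the left side of (17) is at most $4V(d)$. Lemma 5(ii) gives the first bound.

For the second, note that $0\le g-d\le g(1-d)$. Together with (12), this gives
$$(g-d)Ld\ge-gd^2\ge-g^3.$$
By the convexity of $E$,
$$E(d)\le E(g)-2\langle(g-d)Ld\rangle\le E(g)+2\langle g^3\rangle.$$
Lemma 5(ii) now yields
$$V(d)\le\tfrac{31}4\langle g^3\rangle+3E(g)\le31V(g)\le31s^3.$$
The final assertion follows from $\|\cdot\|_2\le\|\cdot\|_3$. ∎

**Remark.** Theorem 6 applies to (1) for all $n$, $\alpha$, $c$, nodes and weights. Form $X_{ij}=u_iv_j/(\delta_i+\gamma_j)$ from $w^{(k_0+k)}$. The relative error of $X_{ij}$ is at most the sum of those of $u_i$ and $v_j$. So its root mean square, with weights proportional to $q_iq_j$, is at most $2^{1-k}\sqrt\eta$.

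We finish with the total cost. Near the critical case the Newton systems become almost singular, but a slight reduction of the constant term prevents this.

**Algorithm 3.1.**

1. Given $0<\epsilon<\frac12$, put $t=1-\epsilon$, $k_1=\lceil\log_2(2\epsilon^{-3})\rceil$, $\tau=\frac14\epsilon^2(1+48\epsilon^{-6})^{-k_1}$ and $x=0$.
2. Repeat $k_1$ times: take a Newton step for $x=te+x\circ Kx$ with error at most $\tau$ in the maximum norm, and replace negative entries by zero.

We use the following theorem of Ahmadinejad, Jambulapati, Saberi and Sidford [1]. Let $J\ge0$ have order $n$, with $m$ nonzero entries and $\rho(J)<1$. Suppose that a bound $\kappa$ on the row and column sums of $(I-J)^{-1}$ is given. Then a system with matrix $I-J$ can be solved to relative Euclidean residual $\tau'$, with high probability, in $(n+m)\log^{O(1)}(n\kappa/\tau')$ arithmetic operations.

**Theorem 7.** Let $P,Q\ge0$ have $m$ nonzero entries in total, and suppose that (2) has a positive solution. The output of Algorithm 3.1 satisfies
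$$y(1-2\epsilon)\le x\le w^*.$$
With high probability, it can be computed in $(n+m)\log^{O(1)}(2n/\epsilon)$ arithmetic operations. If $K$ is symmetrizable, then also
$$\|e-x/w^*\|_2\le\sqrt{2\epsilon},\qquad 0\le1-x_i/w_i^*\le\sqrt{2\epsilon/\pi_i}.$$

*Proof.* By (9), $y'\ge e$ on $[0,1)$. On $[0,t]$ we also have $y\le\epsilon^{-1}e$ and $y'\le\epsilon^{-2}e$.

Let $x_k$ be the exact Newton iterates. Theorem 3, for the kernel $tK$ and $k_0=0$, gives
$$y(t-2^{-k}t)\le x_k\le y(t).$$
Hence $\|x_{k_1}-y(t)\|_\infty\le\epsilon/2$. Moreover,
$$0<f_k:=R'(x_k)^{-1}e\le R'(y(t))^{-1}e=y'(t)\le\epsilon^{-2}e.$$

Since $Ke\le Kw^*<e$, the map $R'$ is $2$-Lipschitz in the maximum norm. Consider the convex set of all $x\ge0$ with $\|x-x_k\|_\infty\le\epsilon^2/4$. On this set $R'(x)f_k\ge e/2$. So $R'(x)$ is a nonsingular M-matrix, with $\|R'(x)^{-1}\|_\infty\le2\epsilon^{-2}$. The residual has norm at most $6\epsilon^{-2}$ there. The derivative of the Newton map therefore has norm at most
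$$2(2\epsilon^{-2})^2\cdot6\epsilon^{-2}=48\epsilon^{-6}.$$

By induction and the choice of $\tau$, each computed iterate stays within $\epsilon^2/4$ of the exact one. The output is thus within $\epsilon$ of $y(t)$, and $y'\ge e$ gives the enclosure.

The quoted solver applies at every step, with $\kappa=4n\epsilon^{-2}$ and $\log(1/\tau')=O(\log n+\log^2(1/\epsilon))$. This gives the operation count. The last assertions follow from (18). ∎

## 4. Examples

The examples below are solved exactly. We report no floating-point experiments.

**Example 4.1 (sharpness of Theorem 6(i) and (ii)).** Take (1) with $n=1$ and $(\alpha,c)=(0,1)$. Then $P=Q=\frac14$ and $w^*=(2,2)^T$, and $F$ interchanges the two components. A Newton step sends the errors $(d_1,d_2)$ to the common value $d_1d_2/(d_1+d_2)$. This gives the following table.

| Method | Relative errors of $u$ and $v$ |
|---|---|
| $j$ NBJ steps | both $1/(j+1)$ |
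| $k_0\ge1$ NBGS sweeps | $1/(2k_0)$ and $1/(2k_0+1)$ |
| $k$ Newton steps from $0$ | both $2^{-k}$ |
| Algorithm 2.1 with $k_0,k\ge1$ | both $2^{-k}/(2k_0+\frac12)$ |

The first three rows attain our bounds. For the last row, (7) gives $\|R(w^{(k_0)})\|_\infty=1/(k_0(2k_0+1))$. So (16) exceeds the true error by a factor of at most $\sqrt{25/12}<1.45$.

**Example 4.2 (exceptional double steps occur).** Take $n=1$, $\alpha=0$, $k_0=0$ and $\sqrt{1-c}=g=\tanh\theta$. In the variable $x=1-cu/2$, the equation is $x^2=g^2$. The $k$-th Newton iterate is $g\coth(2^k\theta)$, and the double step from it is $g\tanh(2^k\theta)$. For $\theta=2^{-k}$ we obtain
$$\|\hat d_k\|_2=\frac g{1-g}(1-\tanh1)>0.23\cdot2^{-k}.$$
Thus no bound of the form $o(2^{-k})$ holds uniformly over all equations, and exceptional steps must be allowed in Theorem 6(iii).

In the last two examples the unknowns are ordered as $u_1,v_1,u_2,v_2,\dots$, and only the entries $K_{i,i+1}$ are nonzero.

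**Example 4.3 (sharpness of the NBGS constant in Theorem 3).** Let $n=k_0\ge1$, $j=2k_0-1$, $\theta=\pi/(4k_0)$ and $t=\cos^2\theta$. Put $K_{i,i+1}=\kappa/(4t)$ for $i<j$, and $K_{j,j+1}=\kappa/(2t)$.

For $\kappa=1$, back substitution gives
$$w_{j+1-l}=\frac{2\cos\theta\cos l\theta}{\cos(l+1)\theta}\qquad(1\le l<j),$$
and the final denominator vanishes. So (2) has a positive solution for every $0<\kappa<1$. As $\kappa\uparrow1$,
$$u_1^{(k_0)}\to\frac{2\cos\theta\sin j\theta}{\sin(j+1)\theta}=2t,\qquad y_1(t)\to2t.$$
Since $y'\ge e$, the number $\sin^2\frac\pi{4k_0}$ in (5) cannot be decreased without violating (10) at $k=0$.

**Example 4.4 (symmetrizability cannot be dropped from Theorem 6).** For $M>1$, put $K_{i,i+1}=(M-1)/M^2$ for $i<2n-1$, and $K_{2n-1,2n}=(M-1)/M$. Then $w_i^*=M$ for $i<2n$.

Fix $k_0\ge1$ and $k$, and let $M\to\infty$. By (3) and (8), the components of $w^{(k_0)}$ with $i\le2n-2k_0$ stay bounded. For $i<2n-1$, a Newton step satisfies
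$$(1-w_{i+1}/M)\,N(w)_i\le1+w_i.$$
So each step shortens the bounded range by at most one index. Consequently $d_i^{(k_0+k)}\to1$ for all $i\le2n-2k_0-k$. For large $n$ and $M$, almost every component has relative error close to $1$.

## 5. Conclusion

For every solvable system (2) with a nonnegative kernel, the convergence theorem of [17] has been replaced by an explicit enclosure. For symmetrizable kernels, the local and conditional estimates for the Newton and double Newton steps have been replaced by global ones with absolute constants, in weighted norms. In the root mean square norm, the critical transport equation with one node is a worst case for Newton's method started at zero.

Two constants remain undetermined. We do not know whether the last row of the table in Example 4.1 is the exact worst case for the hybrid method on symmetrizable kernels with blocks of equal mass. We also do not know whether the factor $2^{-k}$ in (10) is optimal.
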